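# The Minimum Normal Mean under the Tree-Order Restriction: A Sharp Finite-Sample Bound and Exact Conditions for Consistency and Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $s+1$ normal populations have common variance $\sigma^2$ and tree-ordered means $\mu_0\le\mu_i$. Chaudhuri and Perlman (2007) gave asymptotic lower bounds for the order-restricted maximum likelihood estimator $\hat\mu_0$, and sufficient conditions for its consistency as $s\to\infty$. We define a number $\tau>0$ by an explicit equation in the sample sizes and standardized mean differences. For every $s$, all sample sizes and all tree-ordered means, we prove that $|\hat\mu_0-\mu_0+\sigma\tau|$ is stochastically no larger than the absolute error of the control sample mean. This yields the best constants in the earlier bounds. We also obtain necessary and sufficient conditions for boundedness, consistency and asymptotic normality of $\hat\mu_0$, for arbitrary sequences of sample sizes and tree-ordered means.

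## 1. INTRODUCTION

Suppose that a control population and $s\ge1$ treatment populations yield independent sample means $\bar X_i\sim N(\mu_i,\sigma^2/n_i)$, $i=0,\dots,s$, with $n_i\ge1$, and that

$$\Delta_i:=(\mu_i-\mu_0)/\sigma\ge0,\qquad i=1,\dots,s. \tag{1.1}$$

The maximum likelihood-based estimator (MLBE) of the minimum mean is

$$\hat\mu_0=\min_{T\subseteq\{1,\dots,s\}}\frac{n_0\bar X_0+\sum_{i\in T}n_i\bar X_i}{n_0+\sum_{i\in T}n_i}. \tag{1.2}$$

The variance $\sigma^2$ is fixed. The sample sizes and means may depend on $s$, and limits are taken as $s\to\infty$. We call the design *balanced* if $n_1=\dots=n_s=n$, with $n_0$ unrestricted. The configuration $\Delta_1=\dots=\Delta_s=0$ is called *least favorable*.

Under a simple order, each isotonic estimator of a normal mean has smaller mean squared error than the sample mean (Lee (1981)), and even stochastically smaller absolute error (Kelly (1989)). Under the tree order this fails. Lee (1988) showed that the bias of $\hat\mu_0$ tends to $-\infty$ when the means and sample sizes stay bounded. Hwang and Peddada (1994) and Cohen and Sackrowitz (2002) therefore proposed other estimators.

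Chaudhuri and Perlman (2007), hereafter [CP], showed that growing sample sizes can prevent this divergence. Their Theorems 3.3–3.5 concern balanced designs.

- If $n_0/s\to\alpha\in(0,\infty)$ and $sn/n_0\to\rho$, then $(\hat\mu_0-\mu_0)/\sigma$ has an asymptotic lower bound of the form $-\eta(\rho)/\sqrt\alpha$. For $\alpha=\rho=1$ their best bound is $-0.5550$, while their simulations give $-0.2764$.
- If $n_0\to\infty$ and $\beta=\liminf n/\log s>0$, there is an asymptotic lower bound $\min(0,\inf_i\Delta_i-\sqrt{2/\beta})$. In particular, $\hat\mu_0$ is consistent when $\beta=\infty$.

Bandyopadhyay and Chaudhuri (2012) studied the accompanying estimator of $\sigma^2$. They record the consistency of $\hat\mu_0$ as unresolved when $n_0=O(s)$ and both $n$ and the means are bounded. Halder, Mondal and Kumar (2025) review later work on alternative estimators and tests. We know of no earlier general characterization of the consistency or asymptotic normality of (1.2).

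Let $\phi$ and $\Phi$ be the density and distribution function of $Z\sim N(0,1)$. Put $\bar\Phi=1-\Phi$ and $\Psi(a)=E(Z-a)_+=\phi(a)-a\bar\Phi(a)$. Since $\Psi$ is positive and decreasing, the equation

$$n_0\tau=\sum_{i=1}^s\sqrt{n_i}\,\Psi\big(\sqrt{n_i}(\tau+\Delta_i)\big) \tag{1.3}$$

has a unique root $\tau$, which is positive. Our main result, Theorem 3.1, is that under (1.1) alone,

$$\Pr\big[\,|\hat\mu_0-(\mu_0-\sigma\tau)|\le y\,\big]\ \ge\ \Pr\big[\,|\bar X_0-\mu_0|\le y\,\big]\qquad\text{for all }y\ge0. \tag{1.4}$$

Thus Kelly's conclusion holds for $\hat\mu_0$ once the target is shifted by $\sigma\tau$. The shift depends on the unknown parameters, so (1.4) describes the MLBE rather than defining a new estimator.

Section 2 contains preliminaries, and (1.4) is proved in Section 3. Section 4 characterizes boundedness and consistency and finds the exact constants. Section 5 characterizes asymptotic normality. For a balanced design in the least favorable case, the conditions are as follows.

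| Property | Necessary and sufficient condition |
|---|---|
| $\hat\mu_0-\mu_0$ is bounded in probability | $\log(1+s/n_0)=O(n)$ |
| $\hat\mu_0$ is consistent | $n_0\to\infty$ and $\log(1+s/n_0)=o(n)$ |
| $\hat\mu_0$ is asymptotically normal under some centering and scaling | $n=o(n_0\log s)$ |

## 2. AN ESTIMATING EQUATION FOR THE MLBE

For $i=0,\dots,s$ set $w_i=n_i/n_0$ and $Z_i=\sqrt{n_i}(\mu_i-\bar X_i)/\sigma$. Then $\mathbf Z=(Z_0,\dots,Z_s)$ is standard normal. Put

$$W=\sqrt{n_0}\,(\mu_0-\hat\mu_0)/\sigma,\qquad b=\sqrt{n_0}\,\tau .$$

With $Y_i=Z_i/\sqrt{w_i}-\sqrt{n_0}\Delta_i$, formula (1.2) becomes

$$W=\max_T\frac{Z_0+\sum_{i\in T}w_iY_i}{1+\sum_{i\in T}w_i}. \tag{2.1}$$

Hence $W$ is a convex, coordinatewise nondecreasing function of $\mathbf Z$, and $W\ge Z_0$. For real $t$ define

$$a_i(t)=\sqrt{w_i}\,t+\sqrt{n_i}\Delta_i,\qquad h_i(t)=w_i(Y_i-t)_+=\sqrt{w_i}\,(Z_i-a_i(t))_+,$$

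and let $S(t)=\sum_{i=1}^sh_i(t)$. The process $S$ is continuous, nonincreasing and independent of $Z_0$.

By (2.1), $W\le t$ if and only if $Z_0-t+\sum_{i\in T}w_i(Y_i-t)\le0$ for every $T$. Maximizing over $T$ gives

$$W\le t\iff Z_0+S(t)\le t,\qquad\text{and so}\qquad W=Z_0+S(W). \tag{2.2}$$

This is the familiar inversion of a monotone estimating equation (cf. Huber (1964)). It turns the maximum over $2^s$ subsets into a sum of independent variables.

Define

$$M(t)=ES(t)=\sum_{i=1}^s\sqrt{w_i}\,\Psi(a_i(t)),\qquad m(t)=t-M(t),$$

$$D(t)=m'(t)=1+\sum_{i=1}^sw_i\bar\Phi(a_i(t)),\qquad V(t)=1+\operatorname{Var}S(t).$$

The function $m$ is concave with slope at least 1, and (1.3) says that $M(b)=b$, that is, $m(b)=0$.

We use four known facts about functions of a standard normal vector $\mathbf Z$.

- **(G1)** If $f$ is convex, then $t\mapsto\Phi^{-1}(\Pr[f(\mathbf Z)\le t])$ is concave (Ehrhard (1983)).
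- **(G2)** If $f$ is convex and integrable, then $\Pr[f(\mathbf Z)\le Ef(\mathbf Z)]\ge1/2$ (Kwapień (1994)).
- **(G3)** Two square-integrable, coordinatewise nondecreasing functions of $\mathbf Z$ have nonnegative covariance (Harris's inequality; see Esary, Proschan and Walkup (1967)).
- **(G4)** If $f$ is Lipschitz, then $\operatorname{Var}f\le E\|\nabla f\|^2$ and $E[Z_if]=E[\partial_if]$ (the Gaussian Poincaré inequality and integration by parts).

**Lemma 2.1.** *For every real $t$, $\operatorname{Var}S(t)\le-M'(t)=D(t)-1$. For $t>0$,*

$$V(t)\le1+\frac{2M(t)}t,\qquad \sum_{i=1}^sEh_i(t)^3\le\frac{6M(t)}{t^2},\qquad |V'(t)|\le\frac{2D(t)}t. \tag{2.3}$$

*In particular, $1\le V(b)\le3$.*

*Proof.* By (G4), $\operatorname{Var}(Z-a)_+\le\bar\Phi(a)$, which gives the first assertion.

Let $I_k(a)=\int_0^\infty u^k\phi(a+u)\,du$, so that $I_0=\bar\Phi$ and $I_1=\Psi$. For $k\ge1$, integration by parts gives $aI_k+I_{k+1}=kI_{k-1}$, whence

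$$aI_k(a)\le kI_{k-1}(a). \tag{2.4}$$

For $t>0$ we have $a_i(t)\ge\sqrt{w_i}\,t$, so $\sqrt{w_i}\,I_k(a_i(t))\le kI_{k-1}(a_i(t))/t$. All three bounds in (2.3) now follow from

$$Eh_i(t)^k=w_i^{k/2}I_k(a_i(t)),\qquad V'(t)=-2\sum_{i=1}^sw_i^{3/2}\,\Psi(a_i(t))\,\Phi(a_i(t)).\qquad\square$$

## 3. A SHARP FINITE-SAMPLE BOUND

Inequality (G1) is a known source of deviation bounds for convex functions; see Kwapień (1994) and Paouris and Valettas (2018). Here it gives the upper tail of $W$ directly. The two-sided bound needs more, because the median of $W$ may lie below $b$. We show that any such displacement forces a compensating increase in the density of $W$ at $b$. The following lemma says how much is enough.

**Lemma 3.1.** *Let $c\ge0$ and $k\ge e^{c^2/2}\big(1+\int_0^ce^{-u^2/2}du\big)$. Then for all $y\ge0$,*

$$J(y):=\Phi(c+y)-\Phi(c-ky)-\{\Phi(y)-\Phi(-y)\}\ge0.$$

*Proof.* The hypothesis implies $k\ge1+c$. The case $c=0$ is immediate, so let $c>0$ and put $y_0=c/(k-1)\le1$. If $y\ge y_0$, then $c-ky\le-y$ and the conclusion is clear.

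If $0\le y\le y_0$, then $d:=c-(k-1)y$ lies in $[0,c]$. Therefore

$$\phi(c-ky)=\phi(d-y)\ge e^{-c^2/2}\phi(y),\qquad \phi(c+y)\ge e^{-c^2/2-c}\phi(y).$$

It follows that

$$\frac{J'(y)}{\phi(y)}\ge e^{-c^2/2-c}-1+\int_0^ce^{-u^2/2}du=\int_0^ce^{-u^2/2}\{1-(1+u)e^{-u}\}\,du\ge0.$$

Since $J(0)=0$, the proof is complete. $\square$

**Theorem 3.1.** *For every $s\ge1$, all sample sizes, all means satisfying (1.1), and all $y\ge0$,*

$$\Pr\left[\frac{\hat\mu_0-\mu_0}\sigma\ge-\tau-\frac y{\sqrt{n_0}}\right]\ge\Phi(y), \tag{3.1}$$

$$\Pr\left[\,\Big|\frac{\hat\mu_0-\mu_0}\sigma+\tau\Big|\le\frac y{\sqrt{n_0}}\right]\ge2\Phi(y)-1. \tag{3.2}$$

*For each fixed design, both bounds are attained in the limit as $\min_i\Delta_i\to\infty$.*

*Proof.* Let $F(t)=\Pr[W\le t]$. By (2.2), $F(t)=E\Phi(t-S(t))\in(0,1)$.

Put $L=\sum_{i=0}^s\sqrt{w_i}Z_i$. Replacing every $Z_i$ by $Z_i+u\sqrt{w_i}$ adds $u$ to $W$, so

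$$1-F(t-u)=E\Big[\mathbf 1_{\{W>t\}}\exp\Big(uL-\tfrac{u^2}2\sum_{i=0}^sw_i\Big)\Big].$$

Differentiating at $u=0$ shows that $F$ is differentiable, with

$$F'(t)=E\big[L\,\mathbf 1_{\{W>t\}}\big]. \tag{3.3}$$

*The upper tail of $W$.* By (G1), $\kappa=\Phi^{-1}\circ F$ is concave. Each ratio in (2.1) is normal with mean at most 0 and variance at most 1, so $1-F(t)\le2^s\bar\Phi(t)$ for $t>0$. Hence $\liminf_{t\to\infty}\kappa(t)/t\ge1$, and concavity gives $\kappa'\ge1$ everywhere.

Let $\xi=S(b)-b$ and $H=Z_0+\xi$. Then $H$ is a convex function of $\mathbf Z$ with mean zero, and $\{W>b\}=\{H>0\}$ by (2.2). By (G2), $c:=\kappa(b)\ge0$. With $k=\kappa'(b)$, we therefore have

$$\kappa(b+y)\ge c+y,\qquad \kappa(b-y)\le c-ky\qquad(y\ge0). \tag{3.4}$$

The first inequality proves (3.1).

*The density at $b$.* The variable

$$L-H=b+\sum_{i=1}^s\sqrt{w_i}\min(Z_i,a_i(b))$$

has mean zero and is coordinatewise nondecreasing in $\mathbf Z$. The indicator $\mathbf 1_{\{W>b\}}$ is also nondecreasing. By (3.3), (G3) and the independence of $Z_0$ and $\xi$,

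$$F'(b)\ge E\big[H\,\mathbf 1_{\{H>0\}}\big]=E\Psi(-\xi).$$

Also $1-F(b)=E\Phi(\xi)$. Thus

$$F'(b)+1-F(b)\ge Eg(\xi),\qquad\text{where } g(x)=\Psi(-x)+\Phi(x).$$

Now $g'=\Phi+\phi$ and $g''(x)=(1-x)\phi(x)$. So $g'$ increases on $(-\infty,1]$ and then decreases to the limit 1, which exceeds $g'(0)=\tfrac12+\phi(0)$. Hence $g'(x)-g'(0)$ has the sign of $x$, and $g$ lies above its tangent at 0. Because $E\xi=0$, we get $Eg(\xi)\ge g(0)=\phi(0)+\tfrac12$. Consequently

$$k\phi(c)=F'(b)\ge\phi(0)+\Phi(c)-\tfrac12. \tag{3.5}$$

Division by $\phi(c)$ turns (3.5) into the hypothesis of Lemma 3.1. By that lemma and (3.4),

$$\Pr[|W-b|\le y]\ge\Phi(c+y)-\Phi(c-ky)\ge2\Phi(y)-1,$$

which is (3.2). Finally, if $\min_i\Delta_i\to\infty$ with the design fixed, then $b\to0$ and $W\to Z_0$. $\square$

Theorem 3.1 determines the risk of the MLBE up to universal constants at every parameter point.

**Corollary 3.1.** *Under (1.1), $E(\hat\mu_0-\mu_0+\sigma\tau)^2\le\sigma^2/n_0$. In particular, the bias of $\hat\mu_0$ is within $\sigma/\sqrt{n_0}$ of $-\sigma\tau$. Moreover,*

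$$\frac18\Big(\tau^2+\frac1{n_0}\Big)\le\frac{E(\hat\mu_0-\mu_0)^2}{\sigma^2}\le2\Big(\tau^2+\frac1{n_0}\Big).$$

*Proof.* By (3.2), $E(W-b)^2\le1$, so $r=(EW^2)^{1/2}$ satisfies $|r-b|\le1$. This gives the upper bound. Since $W\ge Z_0$, we also have $r^2\ge1/2$. Hence $b\le(1+\sqrt2)r$ and $b^2+1\le(5+2\sqrt2)r^2\le8r^2$. $\square$

**Remark 3.1.** Theorem 3.1 extends to means that respect any partial order with least element 0. In (1.2), restrict $T$ so that $T\cup\{0\}$ is a lower set. Put $S(t)=\max_T\sum_{i\in T}w_i(Y_i-t)$ over these $T$, and define $b=\sqrt{n_0}\,\tau$ by $ES(b)=b$. Then $S(b)$ is still convex in $\mathbf Z$ and independent of $Z_0$, and its slope in $Z_i$ lies in $[0,\sqrt{w_i}]$. Thus $L-H$ is still nondecreasing, and the proof goes through.

## 4. BOUNDEDNESS AND CONSISTENCY OF THE MLBE

For $t>0$ define

$$G_s(t)=\frac1{n_0}\sum_{i=1}^s\exp\Big\{-\frac{n_i(\Delta_i+t)^2}2\Big\}.$$

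**Theorem 4.1.** *Consider any sequence of sample sizes and of means satisfying (1.1).*

*(a) The following are equivalent: $\hat\mu_0-\mu_0$ is bounded in probability; $\tau=O(1)$; $G_s(t)=O(1)$ for some $t>0$.*

*(b) The following are equivalent: $\hat\mu_0-\mu_0\to0$ in probability; $n_0\to\infty$ and $\tau\to0$; $n_0\to\infty$ and $G_s(t)\to0$ for every $t>0$.*

*When these conditions hold, the boundedness in (a) and the convergence in (b) also hold in $L^p$ for every $p<\infty$.*

*Proof.* By (3.2), $(\hat\mu_0-\mu_0)/\sigma+\tau$ has $L^p$ norm at most $\|Z\|_p/\sqrt{n_0}$. Since $\hat\mu_0\le\bar X_0$, consistency requires $n_0\to\infty$. These observations prove everything except the criteria involving $G_s$.

Let

$$R(t)=\frac1{n_0}\sum_{i=1}^s\sqrt{n_i}\,\Psi\big(\sqrt{n_i}(t+\Delta_i)\big).$$

This function is decreasing and $R(\tau)=\tau$, so $\tau$ lies between $t$ and $R(t)$ for each $t$. Therefore $\tau=O(1)$ if and only if $R(t)=O(1)$ for some $t>0$. Likewise, $\tau\to0$ if and only if $R(t)\to0$ for every $t>0$. It remains to show that

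$$\tfrac12\phi(0)\,t^2\,G_s(2t)\le R(t)\le G_s(t)/t. \tag{4.1}$$

Put $a=\sqrt{n_i}(t+\Delta_i)$. By (2.4), $\sqrt{n_i}\,\Psi(a)\le\bar\Phi(a)/t\le e^{-a^2/2}/t$. In the other direction,

$$\Psi(a)\ge\int_0^{\sqrt{n_i}\,t}u\,\phi(a+u)\,du\ge\tfrac12n_it^2\,\phi\big(\sqrt{n_i}(2t+\Delta_i)\big).$$

Summing over $i$ and using $n_i\ge1$ gives (4.1). $\square$

**Corollary 4.1.** *For a balanced design in the least favorable case, $\hat\mu_0-\mu_0$ is bounded in probability if and only if $\log(1+s/n_0)=O(n)$. The MLBE is consistent if and only if $n_0\to\infty$ and $\log(1+s/n_0)=o(n)$. These conditions remain sufficient for all means satisfying (1.1).*

*Proof.* In the least favorable case, $G_s(t)=(s/n_0)e^{-nt^2/2}$. With $\lambda=n^{-1}\log(1+s/n_0)$,

$$G_s(t)\le\lambda n\,e^{-n(t^2/2-\lambda)},\qquad \lambda\le t^2/2+G_s(t).$$

The equivalences now follow from Theorem 4.1. The last assertion holds because $G_s(t)$ decreases in each $\Delta_i$. $\square$

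**Remark 4.1.** If $n_0\sim s/\log s$ and $n\sim(\log\log s)^2$, the MLBE is consistent although $n_0/s\to0$ and $n/\log s\to0$. If instead $n_0=O(s)$ and the $n_i$ and $\Delta_i$ ($i\ge1$) are uniformly bounded, then $G_s(1)$ is bounded away from zero, so the MLBE is inconsistent. This settles the case recorded as open by Bandyopadhyay and Chaudhuri (2012).

We next determine the constants. For $\rho>0$ let $x_\rho$ be the root of $x=\rho\Psi(x)$, and put

$$\eta_*(\rho)=\frac{x_\rho}{\sqrt\rho}=\sqrt{x_\rho\Psi(x_\rho)},\qquad \gamma=\max_{x>0}\sqrt{x\Psi(x)}=\max_{\rho>0}\eta_*(\rho)\approx0.3182.$$

**Theorem 4.2.** *Assume (1.1).*

*(a) For all sample sizes and all $y\ge0$,*

$$\Pr\left[\frac{\hat\mu_0-\mu_0}\sigma\ge-\frac{\gamma\sqrt s+y}{\sqrt{n_0}}\right]\ge\Phi(y).$$

*No smaller constant than $\gamma$ has this property. For a balanced design, $\gamma$ may be replaced by $\eta_*(sn/n_0)$.*

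*(b) Suppose that the design is balanced, $n_0/s\to\alpha\in(0,\infty)$ and $sn/n_0\to\rho\in(0,\infty)$. In the least favorable case,*

$$\frac{\hat\mu_0-\mu_0}\sigma\ \xrightarrow{p}\ -\frac{\eta_*(\rho)}{\sqrt\alpha}.$$

*(c) Suppose that the design is balanced, $n_0\to\infty$, $n\to\infty$ and $n/\log(1+s/n_0)\to\beta_*\in(0,\infty)$. If every $\Delta_i$ equals a fixed $\Delta\ge0$, then*

$$\frac{\hat\mu_0-\mu_0}\sigma\ \xrightarrow{p}\ \min\big(0,\ \Delta-\sqrt{2/\beta_*}\big).$$

*Proof.* Multiplying (1.3) by $\tau$ gives

$$n_0\tau^2\le\sum_{i=1}^s\sqrt{n_i}\,\tau\,\Psi(\sqrt{n_i}\,\tau)\le s\gamma^2.$$

For a balanced design, (1.3) gives $\sqrt n\,\tau\le(sn/n_0)\Psi(\sqrt n\,\tau)$. Thus $\tau\le\eta_*(sn/n_0)\sqrt{s/n_0}$, with equality in the least favorable case. Theorem 3.1 now yields (b) and the inequalities in (a). To see that $\gamma$ is best possible, apply (b) with $n=1$ and $\alpha=1/\rho$, where $\rho$ maximizes $\eta_*$.

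For (c), use $\log\Psi(a)\sim-a^2/2$ as $a\to\infty$. For each $t>0$,

$$n^{-1}\log R(t)\to1/\beta_*-(\Delta+t)^2/2.$$

Since $\tau$ lies between $t$ and $R(t)$, it follows that $\tau\to(\sqrt{2/\beta_*}-\Delta)_+$. Now apply (3.2). $\square$

Part (c) shows that the $\log s$ in Theorem 3.5 of [CP] should be replaced by $\log(1+s/n_0)$ to obtain the exact limit. Table 4.1 compares part (b) with their Theorems 3.3 and 3.4.

TABLE 4.1. The limit of $(\hat\mu_0-\mu_0)/\sigma$ in the least favorable case with $\alpha=1$. The second and fourth columns come from Table 3.1 of [CP].

| $\rho$ | Best bound in [CP] | Exact limit $-\eta_*(\rho)$ | Simulated, $s=1000$ |
|---:|---:|---:|---:|
| 1 | −0.5550 | −0.2760 | −0.2764 |
| 2 | −0.5887 | −0.3085 | −0.3088 |
| 4 | −0.5887 | −0.3180 | −0.3179 |
| 10 | −0.4951 | −0.2964 | −0.2965 |
| 100 | −0.2382 | −0.1724 | −0.1726 |
| 1000 | −0.0966 | −0.0770 | −0.0774 |

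## 5. ASYMPTOTIC NORMALITY OF THE MLBE

Write $D_*=D(b)$ and $V_*=V(b)$. Explicitly, with $a_i=\sqrt{n_i}(\tau+\Delta_i)$,

$$D_*=1+\sum_{i=1}^s\frac{n_i}{n_0}\bar\Phi(a_i),\qquad V_*=1+\sum_{i=1}^s\frac{n_i}{n_0}\operatorname{Var}(Z-a_i)_+\ \in[1,3].$$

We first approximate the whole distribution of the MLBE when the shift $\tau$ is large compared with $n_0^{-1/2}$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $s$, all sample sizes and all means satisfying (1.1),*

$$\sup_t\Big|\Pr[W\le t]-\Phi\big(m(t)/\sqrt{V_*}\big)\Big|\le\frac C{\tau\sqrt{n_0}}. \tag{5.1}$$

*Proof.* First suppose that $|m(t)|\le b/2$. Since $m'\ge1$ and $m(b)=0$, we have $|t-b|\le b/2$. Hence $t\ge b/2$ and $M(t)=t-m(t)\le2t$. Lemma 2.1 gives

$$\sum_{i=1}^sEh_i(t)^3\le\frac{24}b,\qquad |V(t)-V_*|\le\frac4b\Big|\int_b^tD(u)\,du\Big|=\frac{4|m(t)|}b. \tag{5.2}$$

By (2.2), $F(t)=\Pr[Z_0+S(t)-M(t)\le m(t)]$. Apply the Berry–Esseen theorem for independent summands (Feller (1971), Section XVI.5). The variable $Z_0$ can be split into arbitrarily many independent normal summands, so it contributes nothing to the sum of third absolute moments. Since $V(t)\ge1$ and $E|h_i-Eh_i|^3\le8Eh_i^3$, we obtain

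$$\big|F(t)-\Phi\big(m(t)/\sqrt{V(t)}\big)\big|\le C_1/b$$

with $C_1$ absolute. For $v\ge1$ and real $x$,

$$\Big|x\,\frac{\partial}{\partial v}\Phi(x/\sqrt v)\Big|\le\tfrac12\sup_zz^2\phi(z)<\tfrac14.$$

By (5.2), replacing $V(t)$ by $V_*$ therefore adds an error of at most $1/b$.

For $|m(t)|>b/2$, use the monotonicity of both distribution functions and the bound just proved at the two points where $m=\pm b/2$. The error is then at most $(C_1+1)/b+\bar\Phi(b/(2\sqrt3))\le C/b$. $\square$

We call $\hat\mu_0$ *asymptotically normal* if $(W-A_s)/B_s\xrightarrow{d}N(0,1)$ for some constants $A_s$ and $B_s>0$. The next theorem makes no assumption on the size of $b$ or $n_0$.

**Theorem 5.2.** *For any sequence of sample sizes and of means satisfying (1.1), the following are equivalent.*

*(i) $\hat\mu_0$ is asymptotically normal.*

*(ii) $D(b+y/D_*)/D_*\to1$ for every real $y$.*

*(iii)* $\displaystyle D_*\sqrt{\frac{n_0}{V_*}}\,\Big(\frac{\hat\mu_0-\mu_0}\sigma+\tau\Big)\xrightarrow{d}N(0,1).$

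*Proof.* Clearly (iii) implies (i). Since $D$ is monotone, (ii) implies that

$$m(b+y/D_*)\to y\quad\text{locally uniformly in }y. \tag{5.3}$$

To prove (i) ⇒ (ii) ⇒ (iii) we may pass to subsequences, so two cases suffice.

*Case 1: $b\to\infty$.* If (ii) holds, then (5.1) and (5.3) give $F(b+z\sqrt{V_*}/D_*)\to\Phi(z)$, which is (iii).

If (i) holds, then by (5.1) the concave increasing functions $q_s(z)=m(A_s+B_sz)/\sqrt{V_*}$ converge pointwise to $z$. By concavity their derivatives also converge:

$$B_sD(A_s+B_sz)/\sqrt{V_*}\to1\quad\text{locally uniformly in }z. \tag{5.4}$$

The zero $z_s=(b-A_s)/B_s$ of $q_s$ tends to 0, so $B_sD_*/\sqrt{V_*}\to1$. Evaluating (5.4) along the bounded sequence $z_s+y/(B_sD_*)$ gives (ii).

*Case 2: $b\to b_\infty<\infty$.* We show that each of (i)–(iii) is equivalent to

$$D(t)\to1\quad\text{for every real }t. \tag{5.5}$$

Assume (5.5). By monotonicity the convergence is locally uniform, which gives (ii). Lemma 2.1 gives $V_*\to1$ and $S(b+z)-b\to0$ in $L^2$ for each $z$. Hence $F(b+z)=E\Phi(b+z-S(b+z))\to\Phi(z)$, which gives (iii).

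Assume (ii). Since $m(t)\le t$, (5.3) yields $y\le b_\infty+y\liminf(1/D_*)$ for every $y>0$. Letting $y\to\infty$ shows that $D_*\to1$. Then (ii) and monotonicity give (5.5).

Finally, assume (i), and put $U=W-b$. By Corollary 3.1, $EU^2\le1$, so along a further subsequence $U\xrightarrow{d}U_\infty$ with $EU_\infty^2\le1$. Because $W\ge Z_0$,

$$\Pr[U_\infty\ge t]\ge\bar\Phi(t+b_\infty)\quad\text{for all }t.$$

Thus $U_\infty$ is nondegenerate, and it is normal by the convergence of types theorem. The same tail bound forces its variance to be at least 1. Hence $U_\infty\sim N(0,1)$. Together with $EU^2\le1$, this gives $\operatorname{Var}W\to1$.

Almost surely the maximum in (2.1) is attained at a unique $T$, and

$$\|\nabla W\|^2=\Big(1+\sum_{i\in T}w_i\Big)^{-1}=\frac{\partial W}{\partial Z_0}.$$

By (G4), $\operatorname{Var}W\le E[Z_0W]$. Therefore

$$E(U-Z_0)^2\le2-2\operatorname{Var}W\to0. \tag{5.6}$$

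Note that $U-Z_0=S(W)-b$ by (2.2). Fix $t$ and $\epsilon\in(0,1)$, and suppose that both $S(t)>b+\epsilon$ and $Z_0<t-b-1$. If $W>t$, then $U-Z_0>1$. If $W\le t$, then $U-Z_0\ge S(t)-b>\epsilon$. By (5.6), the two events occur together with probability tending to 0. They are independent, and the second has probability bounded away from 0. Hence $\Pr[S(t)>b+\epsilon]\to0$.

The same argument applies to the events $S(t)<b-\epsilon$ and $Z_0>t-b+1$. We conclude that

$$S(t)-b\xrightarrow{p}0\quad\text{for every }t. \tag{5.7}$$

It remains to pass to expectations. For $u\in[t-1,t]$, monotonicity, Chebyshev's inequality and Lemma 2.1 give

$$\Pr\big[S(t-1)\le\tfrac12M(t)\big]\le\Pr\big[S(u)\le\tfrac12M(u)\big]\le\frac{-4M'(u)}{M(u)^2}.$$

Integrating over $u$ bounds the left side by $4/M(t)$. As $S(t-1)$ is bounded in probability, $M(t)$ must be bounded in $s$, for each $t$. By the convexity of $M$,

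$$\operatorname{Var}S(t)\le D(t)-1\le M(t-1)-M(t). \tag{5.8}$$

So $S(t)$ is bounded in $L^2$, and (5.7) implies $M(t)-b\to0$ for every $t$. Now (5.8) gives (5.5). $\square$

**Corollary 5.1.** *For a balanced design in the least favorable case, $\hat\mu_0$ is asymptotically normal as $s\to\infty$ if and only if $n=o(n_0\log s)$.*

*Proof.* Put $w=n/n_0$, $\rho=sw$ and $x=x_\rho$. Then $b=x/\sqrt w$, and by (2.4),

$$D_*=1+\rho\bar\Phi(x)\ge1+\rho x\Psi(x)=1+x^2.$$

If $\rho\to\infty$, the equation $x=\rho\Psi(x)$ gives $x^2\sim2\log\rho$.

Suppose that $w=o(\log s)$. Along any subsequence on which $w$ is bounded away from zero, $x^2\ge(2+o(1))\log s$. It follows that $w/(1+x^2)\to0$ along the whole sequence. For fixed $y$, the number $u=y\sqrt w/D_*$ therefore satisfies $(1+x)u\to0$. Since $\phi(a)/\bar\Phi(a)\le1+|a|$, we get $\bar\Phi(x+u)/\bar\Phi(x)\to1$. As $D(b+y/D_*)=1+\rho\bar\Phi(x+u)$, condition (ii) holds.

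Conversely, suppose that $w\ge\epsilon\log s$ along a subsequence, for some $\epsilon>0$. There $b^2\sim2\log(sw)/w$ is bounded while $D_*\to\infty$. By Case 2 of the preceding proof, $\hat\mu_0$ is not asymptotically normal. $\square$

**Remark 5.1.** For the paired data of [CP, Remark 3.2], $n_0=s$ and $n=1$. In the least favorable case,

$$\sqrt s\,\Big(\frac{\hat\mu_0-\mu_0}\sigma+x_1\Big)\xrightarrow{d}N\left(0,\ \frac{1+\bar\Phi(x_1)-2x_1^2}{(1+\bar\Phi(x_1))^2}\right),$$

where $x_1=\Psi(x_1)\approx0.2760$. The limiting variance is approximately $0.640$. Table 5.1 of [CP] reports simulated variances of $0.0640$ at $s=10$ and $0.0064$ at $s=100$.

**Remark 5.2.** Suppose that all $s+1$ sample sizes equal a fixed $n$ and all means are equal, so that the MLBE diverges. Here $\rho=s$. The expansions $I_k(x)\sim k!\,\phi(x)/x^{k+1}$ give $V_*\to3$ and $D_*\sim2\log s$. Hence

$$2\log s\,\Big(\frac{\sqrt n\,(\hat\mu_0-\mu_0)}\sigma+x_s\Big)\xrightarrow{d}N(0,3),\qquad\text{where } x_s=s\Psi(x_s).$$

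The MLBE thus follows the deterministic sequence $\mu_0-\sigma x_s/\sqrt n$ to $-\infty$, with normal fluctuations of order $1/\log s$.
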